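# Choosing the Mixture in Filtered Kernel Density Estimation

Claude

*Autonomous unpublished manuscript*

**Summary**

The filtered kernel estimator takes its local bandwidth matrices from a normal mixture fitted to the data. We study how its worst case $L_1$ error depends on the fit. The dimension $d$ and the number of components of the true density are fixed. Each component is an unknown affine image of an unknown shape, subject to bounds on its derivatives and tails.

Suppose first that a mixture with enough terms is fitted by maximum likelihood, and that the scales lie between $\exp(-n^{1/4})$ and $\exp(n^{1/4})$. With bandwidths of the usual order the estimator is then uniformly consistent, although the mixture is misspecified. However, for two or more components its worst case error has exact order $1/\log n$, and we find the constant near a given density. Neither oracle bandwidths nor $n^{o(1)}$ terms give a polynomial rate.

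We then construct a countable normal mixture for which the estimator attains the minimax rate $n^{-s/(2s+d)}$ for shapes with $s$ derivatives, with no restriction on scales or overlaps. This mixture is selected by a minimum distance search on a split sample, and a higher order kernel is used when $s>2$.

Keywords: Filtered Kernel Estimator, Bandwidth Matrices, Misspecified Mixtures, Maximum Likelihood, Minimax Rate.

## 1. INTRODUCTION

Let $x_1,\dots,x_n$ be independent observations from a density $\alpha$ on $\mathbb R^d$, and let $\varphi_H$ be the $N(0,H)$ density. The standard kernel estimator

$$\frac1n\sum_{i=1}^n\varphi_H(x-x_i) \tag{1}$$

smooths every part of the density alike. Marchette, Priebe, Rogers and Solka 1996 proposed letting a mixture determine the local smoothing. Given

$$f=\sum_{j=1}^m\pi_jf_j,\qquad f_j=\varphi_{\Sigma_j}(\cdot-\mu_j),\qquad \rho_j=\pi_jf_j/f, \tag{2}$$

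their filtered kernel estimator (FKE) is

$$\hat\alpha(x)=\frac1n\sum_{i=1}^n\sum_{j=1}^m\rho_j(x_i)\,\varphi_{h_j^2\Sigma_j}(x-x_i). \tag{3}$$

Their theory treats a fixed density and a fixed filter. In practice they fit (2) by likelihood. They report that a crude fit suffices and that the kernel step protects against misspecification, and they ask which filters are best and what can be achieved in several dimensions.

The FKE is intended for densities whose parts have very different scales, and asymptotics at a fixed density hide those scales in the constants. We therefore ask for bounds which are uniform over densities

$$\alpha=\sum_{l=1}^kw_lg_l,\qquad g_l(x)=|\det B_l|^{-1}u_l\big(B_l^{-1}(x-\theta_l)\big). \tag{4}$$

The weights, centers, matrices and shapes $u_l$ are all unknown, and the shapes satisfy condition (5) below. We speak of the *components* of $\alpha$ and the *terms* of $f$.

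A very crude mixture is indeed enough for consistency. With bandwidth $h$, it need only avoid underestimating $\alpha$ by a factor approaching $1/h$ (Theorem 1). Under a weak restriction on the scales, maximum likelihood achieves this (Theorem 2).

But likelihood achieves it slowly. A feature of mass $w$ and width $\tau$ is worth about $w\log(1/\tau)$ in log likelihood per observation, while a term spent on correcting a non-normal shape is worth a constant. Narrow features with mass of order $1/\log n$ are therefore passed over. Theorem 3 makes this exact, and Theorem 4 shows that only polynomially many terms could repair it.

Our remedy is to multiply heavy tailed densities, one for each component, instead of adding normal ones. The product is again a normal mixture, with countably many terms. With its factors selected from the data, the FKE attains the minimax rate among all estimators (Theorem 5). Even $k$ terms give a polynomial rate if they are selected in the same way (Theorem 6).

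Variable bandwidths are studied in Abramson 1982, Terrell and Scott 1992 and Sain 2002. Klebanov 2018 designs bandwidth matrices to respect affine maps of well separated parts of a density. Devroye and Lugosi 2000 show that an unrestricted location dependent bandwidth cannot be tuned for all densities. Priebe and Marchette 2000 and James, Priebe and Marchette 2001 use kernel and mixture estimates together to choose the number of terms. We know of no earlier risk bound for a kernel estimator which is uniform over (4), and of no lower bound for likelihood filters.

Mixtures can also be estimated by general selection and compression methods, as in Ashtiani, Ben-David and Mehrabian 2018 and Ashtiani et al 2020. We borrow from them the encoding of a component by a few observations. The selection step is that of Yatracos 1985. Products of heavy tailed densities appear as models in Hinton 2002 and Welling, Hinton and Osindero 2003. What is new in Theorem 5 is their use as filters, with bias and variance bounds that do not depend on the relative position of the components.

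## 2. ASYMPTOTICS

Fix positive integers $d,k,s$ and a sufficiently large constant $A\ge A_0(d,s)$. A *shape of order $s$* is a density $u$ with

$$u(x)\le A(1+|x|)^{-2d-4},\qquad \int(1+|x|)^i|D^iu|\le A\quad(1\le i\le s). \tag{5}$$

Derivatives are distributional and may be measures, so a shape of order 1 may have jumps. Let $\mathcal F_s$ be the class of densities (4) with shapes of order $s$ and arbitrary invertible $B_l$. Put $b=n^{1/4}$, and let $\mathcal F_{s,n}$ be the subclass in which the singular values of all $B_l$ lie in $[e^{-b},e^b]$.

We write $\|\cdot\|$ for the $L_1$ or total variation norm, $\partial_z$ for the derivative along a vector $z$, and $P,P_n$ for the true and empirical distributions. Constants $c,C>0$ do not depend on $n$, or on the weights, centers and matrices in (4). They may depend on $m$, except where powers of $m$ are displayed. We take $n$ large throughout.

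If $U$ has a density $u$ satisfying (5), then $E|U|^4\le C$ and $\int u\log^2u\le C$. Also, for every unit vector $e$,

$$\text{the density of }e\cdot U\text{ at }t\text{ is at most }C/(1+|t|). \tag{6}$$

We use three standard inequalities. Let $K$ be a spherically symmetric polynomial multiple of $\varphi_I$, with integral one and vanishing moments of orders $1,\dots,s-1$. For $s\le2$ take $K=\varphi_I$. Put $K_H(x)=(\det H)^{-1/2}K(H^{-1/2}x)$. Taylor's formula gives

$$\|K_{h^2\Sigma}*v-v\|\le h^s\int|K(\xi)|\,\|\partial_z^sv\|\,d\xi,\qquad z=\Sigma^{1/2}\xi. \tag{7}$$

For $v\ge0$ and $h\le1$, Cauchy–Schwarz with weight $(1+|x|)^{d+1}$ gives

$$\int\big(K_{h^2I}^2*v\big)^{1/2}\le Ch^{-d/2}\Big(\int(1+|x|)^{d+1}v\Big)^{1/2}. \tag{8}$$

Finally, if a class of functions $\psi$ has envelope $F$ and its subgraphs have VC dimension $V$, then

$$E\sup_\psi|(P_n-P)\psi|\le C(V\,PF^2/n)^{1/2} \tag{9}$$

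(van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1). The mixtures and the filters in (2) have $V\le Cm^C$, since they are computed by $O(m)$ arithmetic operations and exponentials (Karpinski and Macintyre 1997; Anthony and Bartlett 1999, Theorem 8.14). This bound survives multiplication by a fixed function and composition with a monotone map.

Both (3) and the $L_1$ error are compatible with affine changes of coordinates, which we make freely. The kernel is normal except in Lemma 4 and Theorem 5.

**Lemma 1:** For any mixture (2), the variation of $\rho_j$ on any interval of any line is at most $4m$ times its supremum there. Consequently $\|\partial_z(\rho_ju)\|\le(2m+1)\|\partial_zu\|$ for every shape $u$.

pf: Discard terms of weight zero. Let $\epsilon$ be the supremum and put $Q_i=\log(\rho_i/\rho_j)$. Along the line $\rho_j'=-\sum_i\rho_i\rho_jQ_i'$, and on the interval

$$\rho_i\rho_j\le\min(e^{-Q_i},\epsilon^2e^{Q_i}).$$

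The right side, as a function of $Q_i\in\mathbb R$, has integral $2\epsilon$. Each $Q_i$ is a polynomial of degree at most two, so it has at most two monotone pieces. This proves the first claim.

The second follows from the product rule, because on almost every line parallel to $z$ the essential supremum of $u$ is at most half its variation. ∎

**Theorem 1:** Let $\alpha\in\mathcal F_1$, $n^{-1/d}\le h_-\le h_+\le1$ and $1\le M\le1/h_+$. Let the $m$ term mixture $f$ and the bandwidths $h_j\in[h_-,h_+]$ depend on the data in any way. Then

$$E\|\hat\alpha-\alpha\|\le2E\int(\alpha-Mf)_++C(Mh_+)^{1/3}+C\sqrt{\log n}\,(nh_-^d)^{-1/(d+2)}. \tag{10}$$

pf: Label each observation with its component, and let $P_{n,l}$ be the part of $P_n$ with label $l$. Then $\hat\alpha-\alpha=\sum_{l,j}e_{lj}$, where

$$e_{lj}=\varphi_{h_j^2\Sigma_j}*(\rho_jP_{n,l})-\rho_jw_lg_l.$$

When treating component $l$, use coordinates in which $g_l=u_l$. Put $\varepsilon=(nh_-^d)^{-1/(d+2)}$ and $R=(M/h_+^2)^{1/3}$. Call $(l,j)$ *matched* if in these coordinates the standard deviation of $f_j$ in every direction lies in $[\varepsilon,R]$.

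For a matched pair, (7) and Lemma 1 bound the smoothing error of $\rho_jw_lu_l$ by $CRh_+=C(Mh_+)^{1/3}$. Put $\eta=\varepsilon h_-$. The kernel is the convolution of $\varphi_{\eta^2I}$ with a probability measure, so the rest of $e_{lj}$ has norm at most

$$\int\sup_\rho\big|\varphi_{\eta^2I}*\{\rho\,(P_{n,l}-w_lu_l)\}\big|,$$

the supremum being over all filters (2). Apply (9) at each point and then (8). The expectation is at most $C(n\eta^d)^{-1/2}=C\varepsilon$.

For an unmatched pair,

$$\|e_{lj}\|\le2\int\rho_jw_lg_l+\sup_\rho\Big|P_{n,l}\rho-\int\rho\, w_lg_l\Big|,$$

and the supremum has mean at most $Cn^{-1/2}$. Let $\psi=\min(1,Mf/\alpha)$. Then

$$\sum_{l,j}\int(1-\psi)\rho_jw_lg_l=\int(\alpha-Mf)_+,\qquad \psi\rho_jw_lg_l\le\min(g_l,Mf_j).$$

It remains to bound $\int\min(u_l,Mf_j)$ for unmatched pairs.

If $f_j$ has a standard deviation above $R$, use $Mf_j$ inside the ball of radius $t=(R/M)^{1/2}$ about the origin and $u_l$ outside. This gives $Mt/R+C/t\le C(Mh_+)^{1/3}$.

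If $f_j$ has a standard deviation below $\varepsilon$, it puts mass at most $2n^{-2}$ outside a slab of half-width $2\varepsilon\sqrt{\log n}$. Use $u_l$ inside the slab and $Mf_j$ outside. By (6) and $M\le n$, this gives $C\varepsilon\sqrt{\log n}+2/n$. ∎

The threshold $1/h$ cannot be raised. On the line, $\alpha=N(0,M^{-2})$ is at most $M$ times $f=N(0,1)$, and the error tends to 2 if $Mh\to\infty$.

The normal mixture likelihood is unbounded. As in Tanaka and Takemura 2006, we impose a very small lower bound on the scales. Let $\mathcal M_n$ be the set of mixtures (2), with zero weights allowed, whose standard deviations are all at least $e^{-b}$. Let $\hat f$ maximize the likelihood over $\mathcal M_n$. The *likelihood FKE* is (3) with this mixture, computed from the same data. Stationarity in the weights gives

$$P_n\rho_j=\pi_j. \tag{11}$$

Write $\mathrm{KL}$ for Kullback–Leibler divergence, and define

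$$\mathrm{KL}_N(\alpha,f)=\int\alpha\log\frac{\alpha}{f+\alpha/N}.$$

**Lemma 2:** For $\alpha\in\mathcal F_{1,n}$ and every $f^\circ\in\mathcal M_n$,

$$\mathrm{KL}_n(\alpha,\hat f)\le P_n\log(\alpha/f^\circ)+Z_n,\qquad Z_n\ge0,\quad EZ_n\le Cm^Cn^{-1/4}.$$

pf: Put $\lambda_f=\log\{\alpha/(f+\alpha/n)\}$ and $Z_n=\sup_{f\in\mathcal M_n}|(P_n-P)\lambda_f|$. The first inequality holds because

$$P_n\lambda_{\hat f}\le P_n\log(\alpha/\hat f)\le P_n\log(\alpha/f^\circ).$$

Since $f\le e^{db}$, an envelope for the $\lambda_f$ is $F=\log n+\log(1+e^{db}/\alpha)$. At $x=\theta_l+B_ly$ we have $\alpha(x)\ge w_le^{-db}u_l(y)$. Both $w_l\log^2w_l$ and $\int u_l\log^2u_l$ are bounded, so $PF^2\le Cb^2$. Now apply (9). ∎

**Theorem 2:** Fix $m\ge k$ and $0<a\le a'<1/d$. For any bandwidths $h_j\in[n^{-a'},n^{-a}]$, possibly data dependent, the likelihood FKE satisfies

$$\sup_{\alpha\in\mathcal F_{1,n}}E\|\hat\alpha-\alpha\|\le C/\log n.$$

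pf: Take $M=n^\gamma$ with $0<\gamma<a$, and put $t=\log(M/2)$ and $\lambda=\lambda_{\hat f}$. Where $\alpha>M\hat f$ we have $\lambda\ge t$. Hence (10) gives

$$E\|\hat\alpha-\alpha\|\le2E\,P\{\lambda\ge t\}+Cn^{-c}. \tag{12}$$

The negative part of $\lambda$ has $P$-integral at most $\int(\hat f+\alpha/n)\le2$. Thus $tP\{\lambda\ge t\}\le\mathrm{KL}_n(\alpha,\hat f)+2$.

Use Lemma 2 with $f^\circ=\sum_lw_lN(\theta_l,B_lB_l^T)$. By convexity, $\mathrm{KL}(\alpha,f^\circ)\le\sum_lw_l\mathrm{KL}(u_l,\varphi_I)\le C$. So $E\,\mathrm{KL}_n(\alpha,\hat f)\le C$, and the result follows. ∎

We next show that the logarithm is the true order. For a shape $g$, let $J_m$ be the infimum of $\mathrm{KL}(g,f)$ over all $m$ term normal mixtures. For $m\ge2$ put

$$\Delta=J_{m-1}-J_m,$$

the gain in expected log likelihood from the last term.

**Lemma 3:** Fix $m\ge2$. Let densities $\alpha_n$ tend to $g$ in $L_1$, let $N_n\to\infty$, and let $f^{(n)}$ be $m$ term normal mixtures. Then $\liminf\mathrm{KL}_{N_n}(\alpha_n,f^{(n)})\ge J_m$. The bound improves to $J_{m-1}$ if the parameters of one term leave every compact subset of $(0,1]\times\mathbb R^d\times\{\Sigma>0\}$. Moreover $J_m$ and $J_{m-1}$ are attained, and $\Delta>0$ unless $g$ is a normal mixture with fewer than $m$ terms.

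pf: Pass to a subsequence realizing the lower limit, along which the parameters of each term either converge or leave every compact set. A weighted term of the second kind tends to zero locally in measure. Indeed, along a further subsequence, either its mass on bounded sets vanishes or it concentrates on slabs of vanishing width.

We may thus assume that almost everywhere $\alpha_n\to g$ and $F_n=f^{(n)}+\alpha_n/N_n\to v\bar f$. Here $0\le v\le1$ and $\bar f$ is a mixture of the surviving terms. Apply Fatou's lemma to $\alpha_n\log(\alpha_n/F_n)-\alpha_n+F_n\ge0$. The lower limit is infinite if $v=0$, and otherwise is at least

$$\mathrm{KL}(g,\bar f)-\log v-1+v\ge\mathrm{KL}(g,\bar f).$$

This proves both bounds. The same argument with $\alpha_n=g$ and $N_n=\infty$ proves attainment.

The last claim uses a familiar argument; compare Leroux 1992. Suppose $\Delta=0$ and let $f$ attain $J_{m-1}$. For every normal density $\phi$ and $0<t<1$,

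$$t^{-1}\int g\log\{1+t(\phi/f-1)\}\le0.$$

Monotone convergence as $t\downarrow0$ gives $\int\phi g/f\le1$. Concentrating $\phi$ at Lebesgue points gives $g\le f$ almost everywhere, so $g=f$. ∎

**Theorem 3:** Fix $m\ge2$ and shapes $g,u$ of order 1. Let $\mathcal N_n$ consist of the densities $(1-w)g+wg'$, where $0\le w\le(\log n)^{-1/2}$ and $g'$ is an affine image of $u$ with singular values in $[e^{-b},e^b]$. If $0<a<1/d$ and all $h_j$ lie within a factor $\log n$ of $n^{-a}$, the likelihood FKE satisfies

$$\lim_{n\to\infty}\ \log n\,\sup_{\alpha\in\mathcal N_n}E\|\hat\alpha-\alpha\|=2\Delta/a. \tag{13}$$

Even if the bandwidths are chosen with knowledge of $\alpha$,

$$\liminf_{n\to\infty}\ \log n\,\sup_{\alpha\in\mathcal N_n}E\inf_{h_1,\dots,h_m>0}\|\hat\alpha-\alpha\|\ge2d\Delta. \tag{14}$$

pf: We begin with the upper bound. Inequality (12) holds for every $\gamma\in(0,a)$. Put $T=\log\log n$. Then

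$$\lambda\ge\min(\lambda,T)+(t-T)1\{\lambda\ge t\},\qquad \min(\lambda,T)\ge\log\frac{\alpha}{\hat f+\alpha/\log n}.$$

By Lemma 3, uniformly over $\mathcal N_n$ and over samples,

$$(t-T)P\{\lambda\ge t\}\le\mathrm{KL}_n(\alpha,\hat f)-J_m+o(1).$$

In Lemma 2, let $f^\circ$ give weight $1-w$ to the best $m-1$ term fit to $g$, and weight $w$ to the image of $\varphi_I$ under the map defining $g'$. Then $\mathrm{KL}(\alpha,f^\circ)\le J_{m-1}+Cw$. So the risk is at most $(2\Delta+o(1))/(\gamma\log n)$. Let $\gamma\uparrow a$.

For the lower bounds assume $\Delta>0$, and set $a=1/d$ in the case of (14). Fix $0<\delta<1$ and put

$$h_*=\frac{n^{-a}}{\log n},\qquad \tau=\frac{h_*}{\log^2n},\qquad w=\frac{(1-\delta)\Delta}{a\log n}.$$

Let $g'$ be $u$ with its first coordinate scaled by $\tau$, and let $f^\circ$ attain $J_m$. By convexity,

$$\mathrm{KL}(\alpha,f^\circ)\le J_m+w\{\log(1/\tau)+C\}=J_{m-1}-\delta\Delta+o(1).$$

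Also $P\log^2(\alpha/f^\circ)\le C\log^2n$, since $|\log f^\circ|\le C(1+|x|^2)$. Lemma 2 and Chebyshev's inequality show that $\mathrm{KL}_n(\alpha,\hat f)\le J_{m-1}-\delta\Delta/2$ with probability tending to one. By Lemma 3, all the terms of $\hat f$ then lie in a fixed compact set. In particular $\pi_j\ge c$ and $cI\le\Sigma_j\le CI$.

Suppose all $h_j\ge h_*$. The slab $|x^{(1)}|\le\tau\sqrt{\log n}$ has probability at least $(1-o(1))w$. Every kernel, and hence $\hat\alpha$, gives it mass at most $C(\log n)^{-3/2}=o(w)$. Therefore $\|\hat\alpha-\alpha\|\ge(2-o(1))w$.

It remains to consider $a=1/d$ with some $h_j<h_*$. The balls of radius $h_*\sqrt{\log n}$ about the observations have total volume $o(1)$. Since $g\le A$ and $w\to0$, their union has probability $o(1)$. By (11), $\hat\alpha$ gives it mass at least $(1-o(1))\pi_j$. The error is then bounded away from zero.

Letting $\delta\downarrow0$ proves both lower bounds. ∎

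**Theorem 4:** Let $k\ge2$ and let $s$ be arbitrary. There are $c,C>0$ such that, for large $n$ and $2\le m\le n^c$, the likelihood FKE satisfies

$$\sup_{\alpha\in\mathcal F_{s,n}}E\inf_{H_1,\dots,H_m}\|\hat\alpha-\alpha\|\ge\frac{m^{-C}}{\log n}.$$

Here arbitrary positive definite matrices $H_j$ replace the $h_j^2\Sigma_j$ in (3).

pf: Let $L=C_1m$ with $C_1$ large, let $v=(mL)^{-2d-5-s}$, and put

$$g=\{1-(m-1)v\}\varphi_I+v\sum_{j=1}^{m-1}\varphi_I(\cdot-jLe_1).$$

This is a shape of order $s$, with a constant depending only on $d$ and $s$. For $0\le j<m$, its first marginal gives mass at least $v/5$ to $I_j=[jL,jL+1]$, and at most $v/40$ to each of $I_j\pm L/2$.

Put $\epsilon=v/10$. We claim that a nonnegative combination $F$ of normal densities with $\|F-g\|\le\epsilon$ has at least $m$ terms. For each $j$, the marginal of $F$ gives more mass to $I_j$ than to its two translates together, so some term does too. The mass which that term gives to $[t,t+1]$ is unimodal in $t$, so its maximum lies in $(jL-L/2,jL+L/2)$. These intervals are disjoint, which proves the claim.

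Let $\alpha=(1-w)g+wg'$, where $w=c_1\epsilon^2/\log n$ and $g'$ is $\varphi_I$ with its first coordinate scaled by $n^{-2}$. Since $g\ge\varphi_I/2$, we have $\mathrm{KL}(\alpha,g)\le Cc_1\epsilon^2$. Apply Lemma 2 with $f^\circ=g$, and Pinsker's inequality to the density $(\hat f+\alpha/n)/(1+1/n)$. This gives

$$E\|\hat f-\alpha\|^2\le Cc_1\epsilon^2+Cm^Cn^{-1/4}.$$

If $c_1$ and $c$ are small, then $n^{-1/2}\le w/4$, and $\|\hat f-g\|\le\epsilon/2$ with probability at least $1/2$. On that event every $\pi_j$ exceeds $\epsilon/2$, since otherwise deleting a term would contradict the claim.

If all the kernels have standard deviation at least $n^{-3/2}$ in every direction, then $\hat\alpha$ gives the slab $|x^{(1)}|\le n^{-2}$ mass at most $n^{-1/2}$. Its probability is at least $w/2$.

Otherwise some $H_j$ has a smaller standard deviation in a direction $e$. The union of the $n$ slabs $|e\cdot(x-x_i)|\le n^{-3/2}$ has probability at most $w+n^{-1/2}$. By (11), its mass under $\hat\alpha$ is at least $\epsilon/4$.

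In both cases the error is at least $w/4$, so the risk is at least $w/8$. ∎

We now construct a better filter. A *frame* is a pair $(\theta,B)$ with $B$ invertible. Given $k$ frames, put $\beta=d+s$ and

$$q_l(x)=1+|B_l^{-1}(x-\theta_l)|^2,\qquad Z(q)=\sum_{r=0}^\infty2^{-\beta r}\exp(-2^{-r-1}q).$$

For $q\ge1$, comparison with the summands for which $2^r$ is near $q$ gives

$$Z(q)\ge cq^{-\beta},\qquad |Z^{(i)}(q)|\le Cq^{-\beta-i}\quad(0\le i\le s). \tag{15}$$

Take $f$ proportional to $\prod_lZ(q_l)$, which is integrable by (15). Expanding the product shows that $f$ is a normal mixture indexed by $r\in\{0,1,\dots\}^k$, with

$$\Sigma_r^{-1}=\sum_l2^{-r_l}(B_lB_l^T)^{-1},\qquad \rho_r=\prod_l\chi_{r_l}(q_l),\qquad \chi_j(q)=\frac{2^{-\beta j}\exp(-2^{-j-1}q)}{Z(q)}. \tag{16}$$

The *product FKE* is (3) with this mixture, the kernel $K$ and a single bandwidth $h$. For $s\le2$ it is a probability density.

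**Lemma 4:** Let $\alpha\in\mathcal F_s$ and $h\le1$. Suppose the $l$th frame is the one in (4) whenever $w_l>0$, the others being arbitrary. Then the product FKE satisfies

$$E\|\hat\alpha-\alpha\|\le C\{h^s+(nh^d)^{-1/2}\}.$$

pf: Write $y_l=2^{-r_l}q_l(x)$. By (15),

$$q_l^i\,|\chi_{r_l}^{(i)}(q_l)|\le C(1+y_l)^iy_l^\beta e^{-y_l/2}\qquad(0\le i\le s). \tag{17}$$

We first bound the bias. If $z=\Sigma_r^{1/2}\xi$, then (16) gives, for every $l$ at once,

$$|B_l^{-1}z|^2\le2^{r_l}|\xi|^2=q_l|\xi|^2/y_l. \tag{18}$$

Hence $|\partial_z^iq_l|\le2q_l|\xi|^iy_l^{-i/2}$ for $i=1,2$, and higher derivatives vanish. The chain rule and (17) yield

$$|\partial_z^i\chi_{r_l}(q_l)|\le C|\xi|^i(y_l+y_l^{-1})^{i/2}y_l^\beta e^{-y_l/2}.$$

Let $\nu_l$ be the image of the measure $\sum_{i=0}^s(1+|x|)^i|D^iu_l|$ under the $l$th affine map. It has mass at most $1+sA$. By (18), $|\partial_z^ig_l|\le|\xi|^iy_l^{-i/2}\nu_l$ as measures. Leibniz's rule now gives

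$$|\partial_z^s(\rho_rg_l)|\le C|\xi|^s\prod_{l'=1}^k\Big\{(y_{l'}+y_{l'}^{-1})^{s/2}y_{l'}^\beta e^{-y_{l'}/2}\Big\}\,\nu_l.$$

As $r_{l'}$ varies, $y_{l'}$ runs through a geometric progression. Since $\beta>s/2$, the sum of the products over $r$ is bounded uniformly in $x$. By (7), $\|E\hat\alpha-\alpha\|\le Ch^s$.

For the random part, treat the $r$th term in coordinates in which $f_r=\varphi_I$. There the positive quadratic $\sum_ly_l$ equals $|x|^2$ plus a positive constant. By (17),

$$(1+|x|)^{d+1}\rho_r^2\le CW_r,\qquad W_r=\min_l\min(y_l,y_l^{-1/4}).$$

Bounding the mean absolute deviation at each point by the standard deviation, and using (8), we get

$$E\|\hat\alpha-E\hat\alpha\|\le C(nh^d)^{-1/2}\sum_r\Big(\int W_r\alpha\Big)^{1/2}. \tag{19}$$

It suffices to bound this sum with $\alpha$ replaced by one of its components $g$. Let $U$ have the shape of $g$, and put $\bar q_l=\int q_lg$. We claim that

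$$\int q_l^{-1/4}g\le C\bar q_l^{-1/4}. \tag{20}$$

As a function of $U$, $q_l$ is a sum of $d+1$ squares of affine functions. One of these functions has second moment at least $\bar q_l/(d+1)$, so its coefficient vector has length at least $c\bar q_l^{1/2}$. It is therefore enough to show that

$$\Pr\{|e\cdot U+e_0|\le t\}\le Ct\qquad\text{when }|e|^2+e_0^2=1,\ \ t\le1/4.$$

For $|e|\ge1/2$ this is immediate from (6). For $0<|e|<1/2$ the event is a slab of width $2t/|e|$ at distance at least $1/(2|e|)$ from the origin, and (6) applies again. For $e=0$ it is empty. This proves (20).

Using $\int y_lg=2^{-r_l}\bar q_l$ and (20), we obtain

$$\int W_rg\le C\min_l2^{-|r_l-\log_2\bar q_l|/4}\le C\prod_l2^{-|r_l-\log_2\bar q_l|/(4k)}. \tag{21}$$

The square roots have a bounded sum over $r$, whatever the $\bar q_l$. ∎

Since $\rho_r\le CW_r$, (21) also shows that all but $O(\log^kn)$ of the terms together receive probability at most $1/n$.

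To choose the frames, split the sample into three nearly equal parts.

1. From each ordered $(d+1)$-tuple of distinct observations in the first part, form the frame with $\theta=x_{i_0}$ and columns $x_{i_j}-x_{i_0}$.
2. For each $k$-tuple of these frames, compute the product FKE from the second part, with $h=n^{-1/(2s+d)}$.
3. Use the third part to select the minimum distance estimate $\tilde\alpha$. This is the candidate whose integrals are uniformly closest to the empirical measure on the sets where one candidate exceeds another.

For $N\ge2$ candidates of integral one, the last step has expected error at most three times the smallest error plus $C\sqrt{\log N/n}$ (Yatracos 1985; Devroye and Lugosi 2001, Chapter 6). The procedure is affine equivariant and does not use $A$.

**Theorem 5:** If the data come from any density $p$, then

$$E\|\tilde\alpha-p\|\le C\inf_{\alpha\in\mathcal F_s}\|p-\alpha\|+Cn^{-s/(2s+d)}. \tag{22}$$

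Every estimator has worst case risk at least $cn^{-s/(2s+d)}$ on $\mathcal F_s$, so $\tilde\alpha$ attains the minimax rate.

pf: Fix $\alpha\in\mathcal F_s$ and put $\eta=\|p-\alpha\|$. Call a component *heavy* if $w_l\ge2\eta+n^{-1/2}$. If there is none, then $1\le k(2\eta+n^{-1/2})$ and the bound is trivial. Otherwise let $\alpha'$ be the renormalized mixture of the heavy components, so that $\|p-\alpha'\|\le C(\eta+n^{-1/2})$.

For a heavy component, $\min(p,w_lg_l)$ has mass at least $w_l/2$, and after normalization it is at most $2g_l$. The first part therefore contains a binomial number of draws from this normalized density, with mean at least $c\sqrt n$.

Use coordinates in which $g_l=u_l$. With probability at least $1/2$, a group of $d+1$ such draws lies in a ball of radius $C$ about the origin and spans a simplex of volume at least $c$. The first property follows from (5). The second follows by applying (6) to each point and a hyperplane through its predecessors.

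Thus, except with probability $Ce^{-c\sqrt n}$, every heavy component has a data frame whose center, matrix and inverse matrix are bounded in its own coordinates. Relative to that frame its shape satisfies (5) with a larger constant. Conditionally on the first part, Lemma 4 then applies to one of the candidates, for samples from $\alpha'$.

Couple the second part with such a sample, so that each observation differs with probability $\|p-\alpha'\|/2$. Changing one observation changes the estimate by at most $C/n$ in $L_1$. That candidate therefore has risk at most $C\|p-\alpha'\|+Cn^{-s/(2s+d)}$. There are at most $n^{k(d+1)}$ candidates, so the selection bound gives (22).

The lower bound is classical. Divide a cube into $N^d$ cells, with $N$ of order $n^{1/(2s+d)}$. In each cell add to $\varphi_I$, or subtract from it, a smooth bump of integral zero and height $cN^{-s}$. These densities lie in $\mathcal F_s$. Changing one sign moves the density by order $N^{-s-d}$ in $L_1$ and by $O(1/n)$ in squared Hellinger distance. Assouad's lemma gives the bound $cN^{-s}$. ∎

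The same selection helps even if we insist on $k$ terms. Put $h=n^{-1/(d+2)}$, and in step 2 use (3) with $h_j=h$ and

$$f=\frac1k\sum_{l=1}^kN(\theta_l,\kappa^2B_lB_l^T),\qquad \kappa\in\{1,\ h^{-1/(d+3)}\}. \tag{23}$$

**Theorem 6:** The estimate selected from (23) has risk at most $Cn^{-1/\{(d+2)(d+3)\}}$ on $\mathcal F_1$. On the subclass whose shapes are supported in the unit ball and have Lipschitz constant at most $A$, it attains the minimax rate $n^{-1/(d+2)}$.

pf: As in Theorem 5, it suffices to bound the risk when the frames are correct, allowing larger constants and a larger supporting ball.

For the first claim take the larger $\kappa$ and $M=C\kappa^d$. Then $Mk^{-1}\varphi_{\kappa^2I}\ge u_l$ on the ball of radius $\kappa$, so $\int(\alpha-Mf)_+\le C/\kappa$. Each term of (10) is now at most $Ch^{1/(d+3)}$.

For the second take $\kappa=1$. On the ellipsoid supporting $g_l$ we have $f\ge c/|\det B_l|$, so there $\rho_j\le C|\det B_l|f_j$. The supremum of $g_l$ and its variation along any line are at most $C/|\det B_l|$. Hence $\rho_j\alpha\le Cf_j$.

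By Lemma 1, the variation of $\rho_jg_l$ along a line is at most $C$ times the supremum of $f_j$ on that line. Integrating over parallel lines gives $\|\partial_z(\rho_j\alpha)\|\le C\|\partial_zf_j\|$. Now (7) and (8) bound the risk by $C\{h+(nh^d)^{-1/2}\}$. The lower bound is as in Theorem 5, with a smooth density on the ball in place of $\varphi_I$. ∎

## 3. EXAMPLES

Example 1: Log-concave components.

A log-concave density with mean zero and identity covariance is at most $Ce^{-c|x|}$, with constants depending only on $d$ (Kim and Samworth 2016). Its level sets are convex, so each has surface area at most that of a ball containing it. The coarea formula then gives (5) with $s=1$. Hence $\mathcal F_1$ contains every mixture of $k$ log-concave densities.

Take $g$ and $u$ uniform on a ball in Theorem 3, so that $\Delta>0$ for every $m$. Together with Theorem 2, this shows that for fixed $m\ge k\ge2$ the likelihood FKE has worst case error of exact order $1/\log n$ over the log-concave mixtures in $\mathcal F_{1,n}$.

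Example 2: Lognormal.

Marchette et al 1996 fit two terms to lognormal data, using a bandwidth rule of order $n^{-1/5}$. The lognormal is a shape of every order, for suitable $A$, and is not a finite normal mixture. So $\Delta=J_1-J_2>0$.

Now allow one small normal component in addition. The filter still has as many terms as the density has components. Yet by (13) the worst case error is asymptotic to $10\Delta/\log n$, because the likelihood spends its second term on the skewness. On the same densities the selected product FKE, also with a normal kernel, has error $O(n^{-2/5})$.

Example 3: Crossing components.

In the plane, let $\alpha$ be the equal mixture of $N(0,\mathrm{diag}(1,\tau^2))$ and $N(0,\mathrm{diag}(\tau^2,1))$, and let $\tau\to0$ with $n$ fixed. A spherical normal kernel of scale above $\sqrt\tau$ puts vanishing mass near the axes. One of smaller scale concentrates on a set of vanishing probability. So any estimator using such kernels, with one bandwidth per observation, has error tending to 2.

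The bound (22) does not depend on $\tau$. At a point $x$, the filter (16) favors $2^{r_l}$ near $q_l(x)$, so the inverse bandwidth matrix is typically of the order

$$h^{-2}\sum_l(B_lB_l^T)^{-1}/q_l(x).$$

At $(t,0)$ with $|t|\le1$, the kernel has width about $h\tau$ and length about $h(\tau+|t|)$. It is round at the crossing and lengthens gradually away from it.

## 4. DISCUSSION

The experience that a crude mixture is enough is borne out by Theorems 1 and 2, which need neither identifiability nor convergence of the fitted parameters. The protection which a likelihood filter gives is nevertheless weak in the worst case. By (13), its cost is proportional to the likelihood gained by the last term. The unfavorable densities change with $n$, so this does not conflict with the usual expansion at a fixed density.

The filtered estimator itself is not at fault, since with the filter (16) it attains the minimax rate. Inequality (18) keeps the kernels narrow enough for all the components at once, and (21) shows that this costs only a constant in variance. By Theorem 4, a likelihood filter with a comparable number of active terms gives no polynomial rate.

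Some limitations should be noted. The likelihood theorems concern the global constrained maximum, although Theorem 1 applies to any output of the EM algorithm. Our constants may grow quickly with $k$ and $d$, and the search over frames is too large for routine use. For mixtures of log-concave densities Theorem 5 gives $n^{-1/(d+2)}$, which we do not claim is optimal for that smaller class. For one log-concave density the rate is $n^{-2/(d+4)}$ up to logarithms (Kur, Dagan and Rakhlin 2019). We have not determined the best rate for $s\ge2$ when the number of terms is held fixed.
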